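# Logarithmic Control Time for One-Parameter Ensembles of Bilinear Schrödinger Equations: Finite Dimensional Systems and the Square Well

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuum of bilinear quantum systems, indexed by one real parameter and driven by one bounded scalar control. We show that a parameter dependent unitary target can be reached, up to a global phase, with uniform error $\varepsilon$ in time $O(\log(1/\varepsilon))$ if and only if it is analytic in the parameter up to a phase. This is proved for every analytic, regularly parametrized family of finite dimensional systems that is ensemble controllable. It is also proved, for targets on finitely many levels, for a class of infinite dimensional systems with periodic free evolution. When the parameter is the field amplitude, bounded away from zero, the result covers every controllable pair in $\mathfrak{su}(N)$ and a particle in a square well in a uniform electric field. For robust transfers between eigenstates of these systems, the order $\log(1/\varepsilon)$ is optimal.

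## I. INTRODUCTION

### A. Control of quantum systems

A closed quantum system in an external field of intensity $u(t)$ obeys a bilinear Schrödinger equation
$$\mathrm i\,\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi .$$
For a single system, much is known about which transfers are possible. Approximate controllability holds under weak spectral conditions [3], and local exact controllability holds for one dimensional models [2].

### B. Ensemble controllability

In an experiment, the same field acts on many systems whose parameters differ. Li and Khaneja [4] showed that Lie brackets and polynomial approximation can steer a whole continuum of spins at once. Further results rely on brackets [5], [6], [7] or on adiabatic motion [8], [9], [10]. Chambrion [1] carried the bracket method to infinite dimension, for the moduli of two coordinates. He pointed out that the resulting controls converge too slowly to be used.

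This raises the question of how much time robustness really costs. The explicit construction of [11], for driftless two-level systems, has an algebraic rate. Composite pulses cancel errors to order $n$ with length polynomial in $n$ [12]. Optimal sequences are available for a single spin in two exactly solvable models: hard pulses [14], and resonant driving without drift [13]. There the propagator is a trigonometric polynomial in the parameter and can be factorized. This structure is lost when the drift cannot be switched off or when other levels are coupled. To our knowledge, no logarithmic time bound was known for general systems of that kind.

### C. Framework and notations

Let $K\subset\mathbf R$ be a finite union of disjoint compact intervals of positive length, and fix $\bar u>0$. In a Hilbert space $H$ we consider
$$\frac{d\psi}{dt}=(A_\alpha+u(t)B_\alpha)\psi,\qquad \alpha\in K. \tag{1}$$
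A *control* of duration $T$ is a measurable function $u:[0,T]\to[-\bar u,\bar u]$. Its propagator at time $T$ is $\Upsilon^u(\alpha)$. *Analytic on $K$* means real analytic near $K$.

Given a Hilbert basis $(\phi_k)$, let $\Pi_N$ be the orthogonal projection on $\mathcal L_N=\operatorname{span}(\phi_1,\dots,\phi_N)$. Elements of $\mathfrak{su}(N)$ and $SU(N)$ act on $\mathcal L_N$, and are extended to $\mathcal L_N^\perp$ by $0$ and $1$ respectively. We work under one of two assumptions.

**Assumption 1.** $H=\mathcal L_N=\mathbf C^N$ with $N\ge2$, and

1. $\alpha\mapsto A_\alpha,B_\alpha\in\mathfrak{su}(N)$ are analytic on $K$;
2. every continuous map $K\to SU(N)$ is a uniform limit of propagators $\Upsilon^u$;
3. at no $\alpha\in K$ is there $Z\in\mathfrak{su}(N)$ with $\partial_\alpha A_\alpha=[Z,A_\alpha]$ and $\partial_\alpha B_\alpha=[Z,B_\alpha]$.

Item 2 is ensemble controllability, with no rate. Item 3 says that the parametrization is regular modulo changes of basis.

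**Assumption 2.** $H$ has infinite dimension, $K\subset(0,\infty)$, $A_\alpha=A$, $B_\alpha=\alpha B$, and

1. $A$ is skew-adjoint, the $\phi_k$ are eigenvectors of $A$, $e^{T_0A}=1$ for some $T_0>0$, and $B$ is bounded and skew-adjoint;
2. there are a complex Banach space $X\hookrightarrow H$ containing every $\phi_k$ and a real Banach space $\mathcal V\hookrightarrow L^\infty(0,T_0)$ such that the propagator $\Phi(v)$ of $A+v(t)B$ over $[0,T_0]$ is holomorphic from a neighborhood of $0$ in $\mathcal V+\mathrm i\mathcal V$ to the space $\mathcal B(X)$ of bounded operators; we write $D=d\Phi(0)$;
3. $\langle\phi_1,D(v)\phi_2\rangle\ne0$ for some $v\in\mathcal V$, and for every $N\ge3$ the Lie algebra $\mathfrak{su}(N)$ is generated by those iterated brackets of elements of $D(\mathcal V)$ that belong to it;
4. for every $N\ge3$, the map $(v_1,\dots,v_N)\mapsto(1-\Pi_N)\sum_jD(v_j)\phi_j$ from $\mathcal V^N$ to $(1-\Pi_N)X$ has a bounded real linear right inverse.

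A *target* is a continuous map $S:K\to U(\mathcal L_N)$. Under Assumption 2, $N\ge 2$ is arbitrary. Let $T_S(\varepsilon)$ be the infimum of the durations of the controls such that
$$\sup_{\alpha\in K}\ \min_{|c|=1}\ \|\Upsilon^u(\alpha)|_{\mathcal L_N}-cS(\alpha)\|_{\mathcal L_N\to H}\le\varepsilon .$$
This error includes the relative phases and the leakage to all other levels. We call $S$ *analytic up to a phase* if all products $S_{jk}\overline{S_{lm}}$ of its entries are analytic on $K$. Since $SU(N)\to PU(N)$ is a covering, this means that $S$ is a scalar function times an analytic map $K\to SU(N)$.

### D. Main result

**Proposition 1.** *Let Assumption 1 or Assumption 2 hold, and let $S$ be a target. Then $T_S(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$ if and only if $S$ is analytic up to a phase.*

The second statement concerns the dispersion of amplitude studied in [1].

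**Proposition 2.** *Let $K\subset(0,\infty)$, $A_\alpha=A$ and $B_\alpha=\alpha B$.*

1. *If $A,B$ generate the Lie algebra $\mathfrak{su}(N)$, then Assumption 1 holds for every $\bar u>0$.*
2. *In that case, or under Assumption 2, let $S$ be analytic up to a phase. Suppose that, on some component of $K$, $S(\alpha)$ sends an eigenvector $\phi\in\mathcal L_N$ of $A$ into a fixed line $\mathbf C\psi\ne\mathbf C\phi$. Then there are $c,C>0$ such that, for small $\varepsilon$,*
$$c\log(1/\varepsilon)\le T_S(\varepsilon)\le C\log(1/\varepsilon).$$

Constant targets are robust gates. Locally constant targets describe selective excitation. Compared with the works cited above:

- in finite dimension, the rate follows from controllability and regularity alone, and the drift may depend on the parameter;
- the bound $\bar u$ is fixed and arbitrary, and no exact gate or exact time reversal is assumed;
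- the result applies to a partial differential equation (Section IV).

### E. Content of the paper

Section II extends the parameter to a complex domain and builds controls of polynomial duration. Section III turns them into controls of logarithmic duration and proves Propositions 1 and 2. Section IV checks Assumption 2 for the square well.

## II. FINITE DIMENSIONAL PRELIMINARIES

### A. Notations and result

Fix $N$, with $N\ge3$ under Assumption 2. Write $\mathfrak g=\mathfrak{su}(N)$ and $\Pi=\Pi_N$. Under Assumption 1, set $X=H$.

Surround each component of $K$ by an open ellipse symmetric about the real axis, with disjoint closures. Their union $\Omega$ is taken *thin*: it lies in a neighborhood of $K$ as small as finitely many requirements below demand. Let $\zeta$ map each ellipse conformally onto the unit disc, and real points to real points. Put $\Omega_\rho=\{|\zeta|<\rho\}$. Choose $r_0\in[1/2,1)$ with $K\subset\Omega_{r_0}$, and let $\delta_0=(1-r_0)/4$.

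The supremum norm on $\Omega_\rho$ is $\|\cdot\|_\rho$. For a closed real subspace $E$ of a complex Banach space, $\mathcal O_\rho(E)$ is the real Banach space of bounded holomorphic maps on $\Omega_\rho$ whose values at real points lie in $E$. The constants $C,\kappa$ depend only on the system, $N$, $\bar u$ and $\Omega$. They may increase from line to line.

A *polynomial* is a polynomial in $\zeta$ whose coefficients may depend on the component of $\Omega$. For $q\ge1$ and $w=(\zeta/\rho)^q$, every $f\in\mathcal O_\rho(E)$ has an expansion, linear in $f$,
$$f=\sum_{j\ge0}w^jf_j,\qquad f_j\in\mathcal O_\rho(E),\quad \deg f_j<2q,\quad\|f_j\|_\rho\le2\|f\|_\rho. \tag{2}$$
Indeed, multiplying the $l$-th Taylor coefficient by $(1-|l-kq|/q)_+$ is a convolution with a modulated Fejér kernel, hence a contraction. These weights sum to $1$ over $k\ge0$. Let $f_0$ collect the terms $k=0,1$, and let $w^jf_j$ be the term $k=j+1$ for $j\geq1$.

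A *pulse* is the propagator of a control, extended holomorphically to $\Omega$ and viewed as a map into the invertible elements of $\mathcal B(X)$. Under Assumption 2, we only use concatenations of controls from a fixed small ball of $\mathcal V$, so this extension exists. Products of pulses are pulses, and durations add.

**Proposition 3.** *Let Assumption 1 or 2 hold. Suppose $r_0\le\rho<\rho+\delta\le r_0+2\delta_0$, $0<\eta\le1$, and $Y\in\mathcal O_{\rho+\delta}(\mathfrak g)$ has norm at most $1$. Then there is a pulse $U$ of duration at most $(\delta\eta)^{-\kappa}$ with $\|U-e^Y\|_\rho\le\eta$.*

Writing $e^Y=(e^{Y/n})^n$ extends this to any fixed bound on $\|Y\|$.

### B. A dense Lie algebra

We use two algebraic facts. By Burnside's theorem, $\operatorname{ad}\mathfrak g$ generates the simple real algebra $\operatorname{End}\mathfrak g$, and $\operatorname{Ad}SU(N)$ spans it. By [18], there is a multilinear noncommutative polynomial $\chi$ whose values on $\operatorname{End}\mathfrak g$ are all scalar and not all zero.

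**Lemma 4.** *Let $\mathfrak l$ be the real Lie algebra of functions of $\alpha$ generated by*

- *(a) $A_\alpha$ and $B_\alpha$, where Assumption 1 holds; or*
- *(b) finitely many functions $\alpha^{k_i}E_i$, where $K\subset(0,\infty)$, the $E_i\ne0$ generate $\mathfrak g$, and the integers $k_i\ge0$ are not all zero.*

*If $\Omega$ is thin, $\mathfrak l$ is dense in $\mathcal O_1(\mathfrak g)$ for locally uniform convergence.*

*Proof.* Let $\mathcal A$ be the unital associative algebra generated by $\operatorname{ad}\mathfrak l$. Let $\mathcal C$ be the algebra of scalar functions $f$ with $f\,\mathrm{Id}\in\mathcal A$. Then $\mathcal C\mathfrak l\subset\mathfrak l$. We first show that $\mathfrak l$ spans $\mathfrak g$ at each point of $K$, and that some $f\in\mathcal C$ is injective with $f'\ne0$ on $K$.

In case (b) the first claim is clear. The products of the $\alpha^{k_i}\operatorname{ad}E_i$ of positive degree, evaluated at $\alpha=1$, span a nonzero ideal of $\operatorname{End}\mathfrak g$, hence all of it. So $\chi$ is nonzero on some tuple of such products. This gives $\alpha^m\in\mathcal C$ for some $m\ge1$.

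In case (a), the Dyson series shows that $\operatorname{Ad}\Upsilon^u$ lies in the uniform closure of $\mathcal A$ on $K$. By Assumption 1.2, this closure contains $\operatorname{Ad}e^{tfE}$, hence $f\operatorname{ad}E$, for all real continuous $f$ and all $E\in\mathfrak g$. It is therefore $C(K,\operatorname{End}\mathfrak g)$. The values of $\mathfrak l$ at a point form a nonzero subspace invariant under $\operatorname{End}\mathfrak g$, which proves the first claim. Applying $\chi$ shows that $\mathcal C$ is dense in $C(K)$.

Fix $\alpha\in K$. The set $\{a'(\alpha):a\in\mathcal A,\ a(\alpha)=0\}$ is an ideal of $\operatorname{End}\mathfrak g$. If it were zero, $Y(\alpha)\mapsto Y'(\alpha)$, for $Y\in\mathfrak l$, would be a well defined derivation of $\mathfrak g$. All derivations of $\mathfrak g$ are inner, so this contradicts Assumption 1.3. Thus the value and the derivative of $a\in\mathcal A$ at $\alpha$ can be prescribed, and $\chi$ yields $f\in\mathcal C$ with $f'(\alpha)\ne0$. By compactness, finitely many elements of $\mathcal C$ embed a neighborhood of $K$ in some $\mathbf R^k$. By the Weierstrass theorem in $C^1$, some element of $\mathcal C$ is $C^1$-close to $\alpha\mapsto\alpha$ on $K$. This proves the second claim.

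For thin $\Omega$, this $f$ is injective on $\Omega$. By Runge's theorem, $\mathbf R[f]$ is locally uniformly dense in $\mathcal O_1(\mathbf R)$. Choose finitely many elements of $\mathfrak l$ that span $\mathfrak g$ at each point of $K$, and let $E$ be the matrix of their coordinates. Its right inverse $E^T(EE^T)^{-1}$ is bounded and holomorphic on thin $\Omega$. So these elements generate $\mathcal O_1(\mathfrak g)$ over $\mathcal O_1(\mathbf R)$, and the lemma follows. ∎

Let $\mathfrak a$ be the set of bounded holomorphic maps $Y:\Omega\to\mathcal B(X)$ with the following property. For some $k$, all $|t|\le1$ and all $0<\eta\le1$, a pulse of duration at most $(2/\eta)^k$ lies within $\eta$ of $e^{tY}$ on $\Omega$. The formulas
$$\begin{aligned}(e^{tY/n}e^{tY'/n})^n&=e^{t(Y+Y')}+O(1/n),\\ (e^{tY/n}e^{Y'/n}e^{-tY/n}e^{-Y'/n})^{n^2}&=e^{t[Y,Y']}+O(1/n)\end{aligned} \tag{3}$$
have bounded partial products. They remain true if each factor is changed by $O(n^{-3})$. Hence $\mathfrak a$ is a real Lie algebra.

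**Lemma 5.** *Under Assumption 1 or 2, and for thin $\Omega$, some finite set $\mathcal Y\subset\mathfrak a\cap\mathcal O_1(\mathfrak g)$ generates a Lie algebra that is locally uniformly dense in $\mathcal O_1(\mathfrak g)$.*

*Proof.* Under Assumption 2, $\Phi(\alpha tv/n)^n=e^{t\alpha D(v)}+O(1/n)$, so $\alpha D(v)\in\mathfrak a$. Apply Assumption 2.3 and Lemma 4(b).

Under Assumption 1, it suffices to prove $A_\alpha+uB_\alpha\in\mathfrak a$ for $u\in\{0,\bar u\}$. We must reverse time. We do so with Eulerian decoupling [16], iterated in the spirit of [17].

Let $\Gamma\subset SU(N)$ be a finite group acting irreducibly, for instance the one generated by the normalized clock and shift matrices. Then $\sum_{x\in\Gamma}x^{-1}Ex=0$ for traceless $E$. Fix a small $\eta_0$ depending only on $\Gamma$. For $g\ne1$ in $\Gamma$, Assumption 1.2 gives a pulse $W_g$ within $\eta_0$ of $g$ on thin $\Omega$. Let $W_1=e^{t(A_\alpha+uB_\alpha)}$ with $0\le t\le t_0$, where $t_0$ is so small that $W_1$ is within $\eta_0$ of $1$.

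Suppose that pulses $W'_g$ satisfy $W'_gW_g=e^{E_g}$, with $E_g$ traceless of norm at most $\eta=O(\eta_0)$. Initially we take $W'_g=W_{g^{-1}}$. Consider the directed graph on $\Gamma$ with an edge labeled $g$ from $x$ to $gx$, for all $x,g$. It has an Eulerian circuit starting at $1$ with any prescribed first label. Let $g_1,\dots,g_L$ be its labels, and put $x_0=1$, $x_k=g_k\cdots g_1$. Then
$$W'_{g_1}\cdots W'_{g_L}W_{g_L}\cdots W_{g_1}=1+\sum_kx_{k-1}^{-1}E_{g_k}x_{k-1}+O(\eta_0\eta).$$
Each pair (vertex, label) occurs once, so the sum vanishes. Deleting the rightmost factor gives a new $W'_{g_1}$ with error at most $\eta/2$. Do this for every first label. Each round halves the error and multiplies the longest duration by at most $2L$. So $W_1^{-1}$ is approximated at polynomial cost, uniformly in $t$. ∎

### C. Proof of Proposition 3

In this proof, $N\times N$ matrices carry the Euclidean operator norm. A *word* is a product $F=F_n\cdots F_1$ of factors $e^{tY}$ with $Y\in\mathcal Y$ and $|t|\le1$. Its *size* on $\Omega_\rho$ is the maximum of $n$ and of the norms $\|F_k\cdots F_1\|_\rho$, $k\le n$.

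The inverse of a word is a word, and $\|F^{-1}\|_\rho=\|F\|_\rho$ because $F(\alpha)^{-1}=F(\bar\alpha)^*$. Consider words of size at most $s$ and of bounded norm. A product of boundedly many of them and their inverses has size $O(s)$. Moreover, replacing each factor of a word of size $s$ by a pulse of accuracy $\eta/(Cs^4)$ gives a pulse within $\eta$ of the word, of duration at most $(2s/\eta)^C$. So it is enough to bound sizes.

For $\lambda\le r_0+3\delta_0$, let $\Sigma_\lambda(\delta,\eta)\ge1$ be the size needed to approximate $e^Y$ within $\eta$ on $\Omega_\rho$. Here we take the worst case over $r_0\le\rho\le\lambda-\delta$ and over the unit ball of $\mathcal O_{\rho+\delta}(\mathfrak g)$. It is finite by Lemma 5, (3) and Montel's theorem.

Fix a basis $(E_a)$ of $\mathfrak g$ in which each element is supported on a coordinate plane. Choose $Z_a\in\mathfrak g$ supported on the same plane, orthogonal to $E_a$, with eigenvalues $\pm\mathrm i/2$ there. Then $(\operatorname{ad}Z_a)^2E_a=-E_a$, and $\operatorname{ad}Z_a$ has norm $1$ for the Hilbert–Schmidt norm.

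*Improving $\eta$.* This is the Solovay–Kitaev step [15]. If $F$ is within $\eta$ of $e^Y$, then $e^YF^{-1}=\exp\sum_a[P_a,Q_a]$ with $P_a,Q_a=O(\sqrt\eta)$. Shrink the radius by $\delta$ once more and approximate $e^{P_a}$, $e^{Q_a}$ within $\eta$. The product of the group commutators of these words is $e^YF^{-1}+O(\eta^{3/2})$. Hence $\Sigma_\lambda(2\delta,\eta^{4/3})\le C\Sigma_\lambda(\delta,\eta)$ for $\eta\le\eta_1$, a small constant. By iteration,
$$\Sigma_\lambda(L^3\delta,\eta)\le L^C\,\Sigma_\lambda(\delta,\eta_1),\qquad L=\log(1/\eta),\quad\eta\le\eta_1. \tag{4}$$

*Improving $\delta$.* We claim that for every large $J$ there is $C_J$ such that
$$\Sigma_{\lambda-\delta}(\delta/J,\eta_1)\le C_J\,\Sigma_\lambda(\delta,J^{-4}). \tag{5}$$
Let $Y=\sum f_aE_a$ have norm at most $1$ on $\Omega_{\rho'}$, where $\rho'=\rho+\delta/J\le\lambda-\delta$. Expand $f_a=\sum w^jf_{a,j}$ by (2), with $q=\lceil1/\delta\rceil$ and $w=(\zeta/\rho')^q$. On $\Omega_\rho$ we have $|w|\le e^{-1/J}$, so the terms with $j\ge J^{3/2}$ contribute $O(1/J)$.

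The polynomials $w$ and $f_{a,j}$ have degree $O(1/\delta)$, so they are bounded by $C$ on $\Omega_{\rho'+\delta}$. Fix a small constant $c>0$. There are words $F_a$, $F_{a,j}$, of size $O(\Sigma_\lambda(\delta,J^{-4}))$, within $J^{-4}$ of $e^{cwZ_a}$, $e^{cf_{a,j}Z_a}$ on $\Omega_{\rho'}$. Put $\mathcal N_a=c^{-1}\log\operatorname{Ad}F_a$ and $\mathcal N_{a,j}=c^{-1}\log\operatorname{Ad}F_{a,j}$. For $j<J^{3/2}$,
$$\mathcal N_a^{\,j}\,\mathcal N_{a,j}\,(-\operatorname{ad}Z_a)^{j+1}E_a=w^jf_{a,j}E_a+O\big((j+1)J^{-4}\big).$$
Sum over $a$ and $j$, and truncate the power series of the logarithms. On $\Omega_\rho$ we obtain
$$Y=\sum_\nu G_\nu Y_\nu G_\nu^{-1}+O(1/J).$$
Here the $Y_\nu\in\mathfrak g$ are constant and the $G_\nu$ are products of the $F_a,F_{a,j}$. The number of terms, the number of factors in each $G_\nu$, and the $\|Y_\nu\|$ are bounded in terms of $J$ alone. For $J$ large and some $n=n(J)$, the product $(\prod_\nu G_\nu e^{Y_\nu/n}G_\nu^{-1})^n$ is within $\eta_1/2$ of $e^Y$. The constants $e^{Y_\nu/n}$ are approximated well enough on $\Omega_{r_0+3\delta_0}$ by words whose size depends only on $J$. This proves (5).

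*Conclusion.* Fix $J$ large with $J\ge2L^3$, where $L=4\log J$. Then (4) and (5) give
$$\Sigma_{\lambda-L^3\delta}(\delta/2,\eta_1)\le C\,\Sigma_\lambda(\delta,\eta_1).$$
Iterate, starting from $\lambda=r_0+3\delta_0$ and $\delta=\delta_0/(2L^3)$. The total loss in $\lambda$ is at most $\delta_0$. Hence $\Sigma_{r_0+2\delta_0}(\delta,\eta_1)\le\delta^{-C}$ for $\delta\le2\delta_0$, and (4) completes the proof. ∎

## III. INFINITE DIMENSIONAL ESTIMATES

This section treats both assumptions together. Under Assumption 1, $1-\Pi=0$.

### A. Heuristic of the proof

We pass from accuracy $e^{-h}$ to accuracy $e^{-ph}$, for large $p$, using a number of pulses of accuracy $e^{-h}$ that does not depend on $p$.

The correction is made by repeating a short pulse $M$ about $h$ times, with small modulations. This resembles Fourier synthesis [19], [11]. Here, however, the eigenvalues of $M$ vary like a high power $w$ of $\zeta$. The error is expanded in powers of $w$ by repeated division. The remainder is very small on a slightly smaller domain, where $w$ itself is small.

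The phases accumulated by the powers of $M$ are removed by permuting its eigenvectors cyclically. The pulses of accuracy $e^{-h}$ perform these permutations and the changes of basis. A fixed point argument corrects their errors along with the nonlinear terms.

### B. Modulated pulses

Let $\iota:\mathbf C^N\to X$ send the canonical basis to $\phi_1,\dots,\phi_N$. Adjoints are taken in $H$, and $R^\sharp(\alpha)=R(\bar\alpha)^*$. Define
$$\mathfrak k=\{Y_0+x\iota^*-\iota x^*:\ Y_0\in\mathfrak g,\ x:\mathbf C^N\to(1-\Pi)X\text{ linear}\}\subset\mathcal B(X).$$
The map $Y\mapsto Y\iota$ is an isomorphism from $\mathfrak k$ onto $\{y:\mathbf C^N\to X:\ \iota^*y\in\mathfrak{su}(N)\}$. Let $\mathcal P_q$ be the space of polynomials of degree $<2q$ with coefficients in $\mathfrak k$. From now on, $r=r_0+\delta_0$.

**Lemma 6.** *Let $r_0\le\rho\le r$, $q\ge1$ and $0<\eta\le1$. There is a $C^2$ family of pulses $W(P)$, defined for $P\in\mathcal P_q$ with $\|P\|_\rho\le1/(Cq)$, of durations at most $(2q/\eta)^\kappa$, such that*
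$$\|W(0)-1\|_\rho\le\eta,\qquad\|dW(0)P-P\|_\rho\le\eta\|P\|_\rho,\qquad\|d^2W\|_\rho\le Cq^2 .$$

*Proof.* Under Assumption 1, let $\mathcal V=\mathbf R$ and $W_0(v)=e^{(1+v)A_\alpha}$. Under Assumption 2, let $W_0(v)=\Phi(\alpha v)$. For small $v$ these are pulses. Put $D_\alpha=W_0(0)^{-1}dW_0(0)$, so that $D_\alpha(v)$ is $vA_\alpha$ or $\alpha D(v)$.

We first establish a finite decomposition
$$Y=\sum_\nu f_\nu\,\mathcal J_\nu D_\alpha(L_\nu Y),\qquad Y\in\mathfrak k. \tag{6}$$
Here $f_\nu\in\mathcal O_1(\mathbf R)$, the maps $L_\nu:\mathfrak k\to\mathcal V$ are bounded and linear, and each $\mathcal J_\nu$ is a real linear combination of conjugations by elements of $SU(N)$. We also require that $\mathcal J_\nu D_\alpha(L_\nu Y)$ lie in $\ker((\operatorname{ad}Z_\nu)^2+1)$ for a fixed $Z_\nu\in\mathfrak g$.

Under Assumption 1, $A_\alpha\ne0$ on $K$, since $A_\alpha,B_\alpha$ generate $\mathfrak g$. Let $\ell_b$ be the coordinates in the basis $(E_b)$. Take $\nu=(a,b)$, $f_\nu=\ell_b(A_\alpha)/\sum_c\ell_c(A_\alpha)^2$, $\mathcal J_\nu=E_a\ell_b$ and $L_\nu=\ell_a$.

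Under Assumption 2, take $f_\nu=1/\alpha$. The diagonal torus of $SU(N)$ acts on $\mathcal B(X)$ with weights $0$, $\pm\epsilon_j$ and $\epsilon_j-\epsilon_k$, which are distinct as $N\ge3$. The projection on each pair of opposite weights is thus a real combination of conjugations.

- The pair $\pm(\epsilon_1-\epsilon_2)$ gives a nonzero element of $\mathfrak g$, by Assumption 2.3. Further combinations of conjugations give each $E_a$.
- The pair $\pm\epsilon_j$ sends $D(v)$ to $x\phi_j^*-\phi_jx^*$, with $x=(1-\Pi)D(v)\phi_j$. A conjugation replaces $\phi_j$ by any $\phi_k$, $k\le N$. By Assumption 2.4, a sum over $j$ then produces any $x\in(1-\Pi)X$. Here $Z_\nu=\mathrm i(\phi_k\phi_k^*-\phi_l\phi_l^*)$, with $l\le N$, $l\ne k$.

This proves (6).

If $(\operatorname{ad}Z)^2Y'=-Y'$ and $|f|\le1/2$, then
$$fY'=\tfrac12\big(e^{sZ}Y'e^{-sZ}+e^{-sZ}Y'e^{sZ}\big),\qquad s=\arccos f .$$
Apply (6) to the coefficients of $P$ in the monomials $(\zeta/\rho)^l$. These coefficients have norm at most $\|P\|_\rho$. Then apply the last identity with $f$ equal to a small constant times $f_\nu(\zeta/\rho)^l$ on one component, and to $0$ on the others. After relabeling,
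$$P=\sum_{\nu\le Cq}F_\nu^{-1}D_\alpha(L_\nu P)F_\nu,\qquad\|L_\nu\|\le C .$$
Each $F_\nu$ is a product of two exponentials of elements of $\mathcal O_{\rho+\delta_0/q}(\mathfrak g)$ of norm at most $C$. By Proposition 3, there are pulses $\tilde F_\nu$, $\tilde F'_\nu$ within $\eta/(Cq^2)$ of $F_\nu$, $F_\nu^{-1}W_0(0)^{-1}$ on $\Omega_\rho$. Set
$$W(P)=\prod_\nu\tilde F'_\nu\,W_0(L_\nu P)\,\tilde F_\nu .$$
At $P=0$ each factor is $1+O(\eta/q^2)$, with a constant as small as we like. On the stated ball, the partial products and the first two derivatives of each factor are bounded. The estimates follow from the Leibniz rule. ∎

A *frame* is a bounded holomorphic family of linear maps $R:\mathbf C^N\to X$ with $R^\sharp R=1$. A *phase* is a bounded holomorphic scalar function $c$ with $c^\sharp c=1$. Pulses are unitary in $H$ for real $\alpha$, so they send frames to frames. A frame is *admissible* if it equals $e^Y\iota g$, where $Y\in\mathcal O_r(\mathfrak k)$, $\|Y\|_r\le1$ and $g\in SU(N)$ is constant.

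Let $\gamma>0$ be a small number depending only on $N$, to be fixed in Section III-D. For $\delta\le\delta_0$, an *$(h,\delta)$-transfer* from $R_0$ to $R_1$ is the product $U$ of a pulse and a phase on $\Omega_{r-\delta}$ such that
$$\|UR_0-R_1\|_{r-\delta}\le e^{-h},\qquad\|U^{\pm1}\|_{r-\delta}\le e^{\gamma h}.$$
Let $\tau(h,\delta)$ be the supremum, over admissible $R_0,R_1$, of the infimum of the durations of such transfers. We have the rough bound
$$\tau(h,\delta)\le(e^h/\delta)^\kappa\qquad\text{for }h\ge C. \tag{7}$$

To prove it, let $Y$ be in the unit ball of $\mathcal O_r(\mathfrak k)$. Some Taylor polynomial $P\in\mathcal P_q$, with $q\le C\delta^{-1}\log(1/(\delta\eta))$, is within $\eta$ of $Y$ on $\Omega_{r-\delta}$. Let $n=\lceil Cq^2/\eta\rceil$, and apply Lemma 6 on $\Omega_{r-\delta}$ with accuracy $\eta/n$. Then $W(P/n)^n=e^Y+O(\eta)$. A product of boundedly many such exponentials sends $R_0$ to $R_1$. Taking $\eta=e^{-h}/C$ gives (7).

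### C. Sweeps

Let $\mathcal T$ be the space of linear maps $y:\mathbf C^N\to X$ such that $\iota^*y$ is skew-Hermitian with zero diagonal. Below, $C_p$ may depend on $p$. **The constants $C$ and $\kappa$ do not.**

**Lemma 7.** *Let $p\ge1$, $\delta\le\delta_0/2$, $\rho=r-\delta$ and $h\ge\kappa\log(1/\delta)+C_p$. There exist*

- *an admissible frame $R=V\iota$, where $V=e^Y$, $Y\in\mathcal O_r(\mathfrak k)$ and $\|Y\|_r\le1$;*
- *a holomorphic diagonal $N\times N$ matrix $\Delta$ with $\Delta^\sharp\Delta=1$;*
- *a linear operator $\mathcal E$ on $\mathcal O_\rho(\mathcal T)$;*
- *a $C^2$ family of pulses $\Xi(y)$, for $y\in\mathcal O_\rho(\mathcal T)$ with $\|y\|_\rho\le e^{-\gamma h}$, of durations at most $C_p\delta^{-\kappa}h$,*

*such that $\Xi^{\pm1}$, $d\Xi$, $d^2\Xi$, $\Delta^{\pm1}$ and $\mathcal E$ have norm at most $e^{\gamma h}$ on $\Omega_\rho$, and*
$$\Xi(0)R=R\Delta,\qquad(d\Xi(0)y)R=\Xi(0)V(y-\mathcal Ey), \tag{8}$$
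$$\|\mathcal Ey\|_{r-2\delta}\le e^{-(p+1)h}\|y\|_\rho. \tag{9}$$

*Proof.* *The repeated pulse.* Let $Q$ be a large number, to be chosen in terms of $p$. Put $q=\lceil Q/\delta\rceil$ and $w=(\zeta/\rho)^q$. Then
$$\|w\|_{r-2\delta}\le e^{-Q},\qquad\|w\|_\rho=1,\qquad\|w\|_r\le e^{3Q}.$$
Consequently $\|P\|_r\le e^{6Q}\|P\|_\rho$ for $P\in\mathcal P_q$. Let
$$Z=\mathrm iN^{-2}\operatorname{diag}\big(1,2,\dots,N-1,-N(N-1)/2\big).$$
Let $\ell$ be the least multiple of $2N^2$ exceeding $e^{4Q}$, and put $\eta=\ell^{-2}$. The $N$ eigenvalues of $e^{\pi Z}$ on $\mathcal L_N$ are distinct and different from $1$, and $e^{\ell\pi Z}=1$.

Proposition 3, with margin $\delta_0/q$, gives a pulse $M_1$ within $\eta$ of $e^{(\pi+w/\ell)Z}$ on $\Omega_r$. Take $W$ from Lemma 6 on $\Omega_r$, with this $q$ and $\eta$. Set $M(P)=M_1W(P)$ and $M=M(0)$. These pulses have duration at most $C_p\delta^{-\kappa}$.

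*Its eigenvectors.* Since $\|w/\ell\|_r\le e^{-Q}$, Riesz projections give holomorphic eigenvectors $\psi_j=\phi_j+O(\eta)$ of $M$ on $\Omega_r$, for $j\le N$, with distinct eigenvalues. For real $\alpha$ they are orthogonal, as $M$ is unitary. Dividing each by $(\psi_j^\sharp\psi_j)^{1/2}$ gives a frame $R=\iota+O(\eta)$ with $MR=R\Delta_1$ and $\Delta_1$ diagonal.

Let $\mathfrak h$ be the real span of $\mathrm i\,\mathrm{Id}$ and the Hermitian $N\times N$ matrices. It is a complement of $\mathfrak{su}(N)$. The inverse function theorem gives $R=e^Y\iota e^b$, with $Y\in\mathcal O_r(\mathfrak k)$ and $b\in\mathcal O_r(\mathfrak h)$ of norm $O(\eta)$. Since $R^\sharp R=1$, the Hermitian part of $b$ vanishes. So $e^b$ is a phase, and we remove it from $R$.

Put $V=e^Y$ and $\tilde M=V^{-1}MV$. Then $\tilde M\iota=\iota\Delta_1$. By unitarity on the real axis, $\tilde M$ commutes with $\Pi$.

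*Division.* Define
$$\mathcal My=\tilde M^{-1}y\Delta_1,\qquad\mathcal Zy=yZ-Zy,\qquad\mathcal DP=V^{-1}M^{-1}(dM(0)P)R,$$
and $\mathcal Q=\mathcal M^\ell-1$. The operators $\mathcal M$, $\mathcal Z$, $\mathcal Q$ act pointwise in $\alpha$. For real $\alpha$, the matrix $\iota^*\mathcal DP$ is skew-Hermitian. Also $\iota^*\mathcal My=\Delta_1^{-1}(\iota^*y)\Delta_1$ has the same diagonal as $\iota^*y$. Therefore
$$(P,y')\mapsto(\mathcal M-1)\mathcal DP+\mathcal Qy' \tag{10}$$
maps $\mathcal P_q\times\mathcal O_\rho(\mathcal T)$ into $\mathcal O_\rho(\mathcal T)$.

On $\Omega_\rho$ we have $\mathcal M=e^{(\pi+w/\ell)\mathcal Z}+O(\eta)$, and the first $\ell$ powers of this exponential are bounded by $C$. Hence
$$\mathcal Q=e^{w\mathcal Z}-1+O(1/\ell),\qquad\|\mathcal Q\|_\rho\le C,\qquad\|\mathcal Q\|_{r-2\delta}\le Ce^{-Q}.$$
Moreover $\|\mathcal DP-P\iota\|_\rho\le C\eta e^{6Q}\|P\|_\rho$. So, for the norms $\|\cdot\|_\rho$, the map (10) differs by $O(e^{-Q})$ from
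$$(P,y')\mapsto(e^{\pi\mathcal Z}-1)P\iota+(e^{w\mathcal Z}-1)y' .$$

On the maps $y$ for which $\iota^*y$ has zero diagonal, $\mathcal Z$ is diagonalizable with finitely many eigenvalues $\mathrm i\beta$, $0<|\beta|\le1$. So $e^{\pi\mathcal Z}-1$ and $(e^{w\mathcal Z}-1)/w$ have bounded inverses on $\mathcal O_\rho(\mathcal T)$. By (2), any $y$ is $y_0+wy''$ with $\deg y_0<2q$ and $\|y_0\|_\rho,\|y''\|_\rho\le3\|y\|_\rho$. Thus the second map has a right inverse of norm at most $C$. For large $Q$, so does (10).

Apply this right inverse $j$ times, each time to the last $y'$ obtained:
$$y=\sum_{k<j}\mathcal Q^k(\mathcal M-1)\mathcal DP^{(k)}+\mathcal Q^jy^{(j)} .$$
All $P^{(k)}$ and $y^{(j)}$ are linear in $y$, of norm at most $C^j\|y\|_\rho$. Put $\mathcal Ey=\mathcal Q^jy^{(j)}$ and $n=\ell j$, and expand the powers of $\mathcal Q$. This gives $P_t\in\mathcal P_q$, linear in $y$, with
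$$y-\mathcal Ey=\sum_{t=0}^{n-1}\mathcal M^t\mathcal DP_t,\qquad\sum_t\|P_t\|_\rho+\|\mathcal Ey\|_\rho\le C^j\|y\|_\rho .$$
Furthermore $\|\mathcal Ey\|_{r-2\delta}\le(Ce^{-Q})^j\|y\|_\rho$.

*The sweep.* Define $\Xi(y)=M(P_{n-1})\cdots M(P_0)$ and $\Delta=\Delta_1^n$. Then
$$\Xi(y)=M^n\prod_{t=n-1}^{0}M^{-t}\big(M^{-1}M(P_t)\big)M^t ,$$
and differentiation gives (8). We have $\|M^t\|_\rho\le C^j$ for $|t|\le n$. Let $\Lambda=qe^{6Q}C^j$ with $C$ large enough. By this formula and Lemma 6, $\Xi$ is defined for $\|y\|_\rho\le1/\Lambda$, and all the norms in the statement are at most $\Lambda^3$.

Take $j=\lfloor ch\rfloor$, where $c>0$ is independent of $p$ and so small that $C^{3j}\le e^{\gamma h/2}$. Then choose $Q$, depending on $p$, so that $(Ce^{-Q})^{ch/2}\le e^{-(p+1)h}$. This gives (9). Finally, $h\ge\kappa\log(1/\delta)+C_p$ ensures $\Lambda^3\le e^{\gamma h}$. The duration bound holds because $n\le C_ph$. ∎

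### D. Raising the accuracy

**Proposition 8.** *Let $p\ge1/\gamma$, $\delta\le\delta_0/2$ and $h\ge\kappa\log(1/\delta)+C_p$. Then*
$$\tau(ph,2\delta)\le(2N+3)\,\tau(h,\delta)+C_p\delta^{-\kappa}h. \tag{11}$$

*Proof.* Let $R_0,R_1$ be admissible, and keep the notations of Lemma 7.

*The control.* Let $g_1=1$. Let $\sigma$ and $g_2$ in $SU(N)$ be scalar multiples of the cyclic shift and of the Fourier matrix respectively. As $\Delta$ is diagonal, $(\sigma\Delta)^N=\sigma^N\det\Delta$ is a scalar phase $c_0$. Choose $(h,\delta)$-transfers
$$U_0:R_0\to Rg_1,\quad U_1:Rg_1\to Rg_2,\quad U_2:Rg_2\to R_1,\quad U_\sigma:R\to R\sigma .$$
Define
$$L(y)=c_0^{-1}\big(U_\sigma\Xi(0)\big)^{N-1}U_\sigma\Xi(y),\qquad U(y_1,y_2)=U_2L(y_2)U_1L(y_1)U_0 .$$
Up to a phase, $U$ is a pulse made of $2N+3$ transfers and $2N$ sweeps. So its duration fits (11). It remains to choose $y_1$ and $y_2$.

Write $O^*(x)$ for a quantity bounded on $\Omega_\rho$ by $Ce^{m\gamma h}x$, where $m$ depends only on $N$. Finitely many values of $m\ge1$ occur below. We fix $\gamma$ so that $m\gamma\le1/10$ for all of them. For large $h$, each $O^*(x)$ is then at most $e^{h/5}x$.

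*The linearization.* Since $U_\sigma\Xi(0)R=R\sigma\Delta+O^*(e^{-h})$, we have $L(0)R=R+O^*(e^{-h})$. Put
$$F=UR_0,\qquad G_1=U_2L(0)U_1L(0)V,\qquad G_2=U_2L(0)V .$$
Then $U^{\pm1}$, $G_i^{\pm1}$, $dF$ and $d^2F$ are $O^*(1)$. Both $F(0)$ and $G_i\iota g_i$ equal $R_1+O^*(e^{-h})$. By (8),
$$dF(0)(y_1,y_2)=\sum_{i=1,2}G_i(y_i-\mathcal Ey_i)g_i+O^*\big(e^{-h}(\|y_1\|_\rho+\|y_2\|_\rho)\big). \tag{12}$$

Let $\mathcal H$ be the space of bounded holomorphic families $z:\mathbf C^N\to X$ on $\Omega_\rho$ such that $R_1^\sharp z\in\mathcal O_\rho(\mathfrak g)$. For arbitrary $z$, let $b_0(z)$ be the component of $R_1^\sharp z$ in $\mathcal O_\rho(\mathfrak h)$, and put $\varpi z=z-R_1b_0(z)$. This is a projection onto $\mathcal H$ of norm at most $C$. It commutes with restriction to $\Omega_{r-2\delta}$.

Write $z\in\mathcal H$ as $R_1b+z^\perp$ with $b=R_1^\sharp z$, and let $b_d$ be the diagonal part of $b$. Define
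$$y_1(z)=\iota(b-b_d)+(1-\Pi)G_1^{-1}z^\perp,\qquad y_2(z)=\iota\,g_2b_dg_2^{-1}.$$
All entries of $g_2$ have the same modulus and $b_d$ is traceless, so $g_2b_dg_2^{-1}$ has zero diagonal. Thus $y_i(z)\in\mathcal O_\rho(\mathcal T)$, and $y_i(z)=O^*(\|z\|_\rho)$. Since $G_1$ is unitary on the real axis and $R_1^\sharp z^\perp=0$,
$$\iota^*G_1^{-1}z^\perp=(G_1\iota)^\sharp z^\perp=O^*(e^{-h}\|z\|_\rho).$$
It follows that
$$\sum_iG_iy_i(z)g_i=z+O^*(e^{-h}\|z\|_\rho). \tag{13}$$

*The fixed point.* Put $\mathcal E'z=\sum_iG_i(\mathcal Ey_i(z))g_i$. On the ball $\|z\|_\rho\le e^{-h/2}$ of $\mathcal H$, define
$$\Psi(z)=F(y_1(z),y_2(z))-R_1-z+\mathcal E'z .$$
We have $\Psi(0)=O^*(e^{-h})$. By (12), (13) and the bound on $d^2F$, we have $d\Psi=O^*(e^{-h/2})$ on the ball. So $-\varpi\Psi$ is a contraction of the ball. At its fixed point,
$$\varpi(F-R_1)=-\varpi\mathcal E'z .$$

Now restrict to $\Omega_{r-2\delta}$ and let $\theta=e^{-(p+1)h}$. By (9), the right-hand side is $O(\theta)$. Hence
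$$F=R_1(1+\beta+\mathrm is)+O(\theta),$$
where $\beta=\beta^\sharp$ is a matrix and $s=s^\sharp$ is a scalar. Both are small, because $F-R_1=O^*(e^{-h/2})$. The identity $F^\sharp F=1$ gives $(1+\beta)^2+s^2=1+O(\theta)$, so $1+\beta=\sqrt{1-s^2}+O(\theta)$.

Therefore $F=cR_1+O(\theta)$, where $c=\sqrt{1-s^2}+\mathrm is$ is a phase close to $1$. Finally, $c^{-1}U$ and its inverse have norm at most $e^h\le e^{\gamma ph}$. So $c^{-1}U$ is a $(ph,2\delta)$-transfer. ∎

### E. Proof of Proposition 1

*Sufficiency.* We may assume that $S$ is analytic with values in $SU(N)$. Under Assumption 2, we replace $S$ by $S\oplus1$ if $N=2$. Take $\Omega$ so thin that $S$ is holomorphic on it.

Let $\kappa\ge1$ be valid in both (7) and (11), and put $\nu=2N+3$. Fix
$$p\ge\max\big(1/\gamma,\ 2\nu\,2^{\kappa(\kappa+1)}\big).$$
For an integer $I\ge1$ and $0\le i\le I$, set
$$\delta_i=2^{-i}\delta_0,\qquad h_I=\kappa\log(1/\delta_I)+C_p,\qquad h_i=p^{I-i}h_I .$$
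Apply (11) to $(h_i,\delta_i)$ for $1\le i\le I$, and (7) to $(h_I,\delta_I)$. With new constants $C_p$,
$$\tau(h_0,\delta_0)\le C_p\big(\nu2^{\kappa(\kappa+1)}\big)^I+C_ph_0\sum_{i\ge1}(\nu2^\kappa/p)^i\le C_ph_0 ,$$
because $h_0\ge p^I$. As $I$ grows, $h_0$ tends to infinity, and the ratio of consecutive values stays bounded. Since $K\subset\Omega_{r-\delta_0}$, any admissible frame can be sent to any other on $K$, up to a phase, with error $\varepsilon$ in time $O(\log(1/\varepsilon))$.

The homotopy $\zeta\mapsto t\zeta$ joins $S$ to a locally constant map, and $SU(N)$ is connected. So on $\Omega_r$ the target is a finite product of factors $e^Y$ with $Y$ in the unit ball of $\mathcal O_r(\mathfrak g)$. Concatenate the corresponding transfers from $\iota$ to $e^Y\iota$. For real $\alpha$ the propagators are unitary in $H$, so the errors add. Hence $T_S(\varepsilon)=O(\log(1/\varepsilon))$.

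*Necessity.* We follow Bernstein's argument for polynomial approximation. Let $u_n$ be controls of duration $O(n)$ and error $e^{-n}$. On a fixed complex neighborhood of $K$, the generator in (1) is a bounded perturbation of a skew-adjoint operator. So $\Upsilon^{u_n}$ is holomorphic there, with norm at most $e^{Cn}$ on $H$.

The functions $f_n=\Upsilon^{u_n}_{jk}(\Upsilon^{u_n}_{lm})^\sharp$ are within $O(e^{-n})$ of $S_{jk}\overline{S_{lm}}$ on $K$. The two-constants theorem [20] gives
$$|f_{n+1}-f_n|\le Ce^{-n\omega+Cn(1-\omega)},$$
where $\omega$ is the harmonic measure of $K$. As $\omega$ tends to $1$ at $K$, the sequence $(f_n)$ converges uniformly on a complex neighborhood of $K$. Its limit is analytic. ∎

### F. Proof of Proposition 2

1) By recurrence, $e^{tA}$ is a limit of propagators for every real $t$. By (3) with $u=\pm\bar u$, so is $e^{t\alpha B}$, uniformly on $K$. By (3) and Lemma 4(b), so is $e^Y$ for every continuous $Y:K\to\mathfrak g$. These exponentials generate the connected group $C(K,SU(N))$, which gives Assumption 1.2. Assumption 1.3 holds because $B=[Z,\alpha B]$ would imply $\operatorname{tr}B^2=0$.

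2) The upper bound is Proposition 1. For the lower bound, normalize $\phi$ and choose a unit vector $\xi\perp\psi$ with $\langle\xi,\phi\rangle\ne0$. Let $u$ have duration $T$ and error $\varepsilon$. The function $f(\alpha)=\langle\xi,\Upsilon^u(\alpha)\phi\rangle$ is entire and satisfies $|f(\alpha)|\le e^{|\alpha|\bar u\|B\|T}$. Its modulus is at most $\varepsilon$ on a component of $K$, while $|f(0)|=|\langle\xi,\phi\rangle|$. The two-constants theorem in a fixed disc gives $|\langle\xi,\phi\rangle|\le\varepsilon^\omega e^{CT}$ for a fixed $\omega>0$. ∎

## IV. EXAMPLE: A PARTICLE IN A SQUARE WELL

### A. Modeling

We consider identical particles in the interval $(0,1)$, each exposed to a different multiple $\alpha\in K\subset(0,\infty)$ of the field:
$$\mathrm i\,\partial_t\psi=-\partial_x^2\psi-\alpha u(t)\mu(x)\psi,\qquad\psi(t,0)=\psi(t,1)=0. \tag{14}$$
Here $H=L^2(0,1)$, $A=\mathrm i\partial_x^2$ and $B=\mathrm i\mu$, with $\mu\in H^3(0,1)$ real. The functions $\phi_k=\sqrt2\sin(k\pi x)$ satisfy $A\phi_k=-\mathrm i\pi^2k^2\phi_k$, so $e^{T_0A}=1$ for $T_0=2/\pi$. With $\mu_{jk}=\langle\phi_j,\mu\phi_k\rangle$, we assume that for some $c>0$
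$$\mu_{12}\ne0,\qquad|\mu_{1k}|+|\mu_{2k}|\ge ck^{-3}\quad(k\ge3). \tag{15}$$
This holds for a uniform field, $\mu(x)=x$, since then $\mu_{jk}=-8jk/(\pi^2(j^2-k^2)^2)$ for $j+k$ odd. It also follows from the generic condition $|\mu_{1k}|\ge ck^{-3}$ of [2].

### B. Result

**Proposition 9.** *Under (15), system (14) satisfies Assumption 2. In particular, for every $\bar u>0$, the time needed to perform a constant non-diagonal gate on $\mathcal L_N$, up to a phase and with error $\varepsilon$ for all $\alpha\in K$, is of exact order $\log(1/\varepsilon)$.*

*Proof.* Let $H^s_{(0)}=\{\psi:\sum k^{2s}|\langle\phi_k,\psi\rangle|^2<\infty\}$. Take $X=H^5_{(0)}$ and $\mathcal V=H^1_0(0,T_0)$, as in [2, Theorem 2]. Item 1 is clear.

*Item 2.* We use [2, Lemma 1]. On a bounded time interval, the map $f\mapsto\big(t\mapsto\int_0^te^{-sA}f(s)\,ds\big)$ is bounded from $L^2(H^3\cap H^1_0)$ to $C^0(H^3_{(0)})$.

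Put $B(t)=e^{-tA}Be^{tA}$. For $v_j\in L^2(-1,T_0+1)$, define
$$D_n(v_1,\dots,v_n)=\int_{t_1<\dots<t_n}v_n(t_n)\cdots v_1(t_1)\,B(t_n)\cdots B(t_1)\,dt .$$
Multiplication by $\mu$ is bounded from $H^3_{(0)}$ to $H^3\cap H^1_0$. Applying the lemma $n$ times gives $\|D_n\|_{\mathcal B(H^3_{(0)})}\le C^n\prod\|v_j\|_{L^2}$.

For complex $v_j\in H^1_0(0,T_0)$, extended by zero, and $|s|<1$,
$$e^{sA}D_n(v_1,\dots,v_n)=D_n\big(v_1(\cdot+s),\dots,v_n(\cdot+s)\big)e^{sA}.$$
Applied to a vector of $X$, the right-hand side is differentiable at $s=0$ in $H^3_{(0)}$. The domain of $A$ in $H^3_{(0)}$ is $X$. So $D_n$ preserves $X$, with norm at most $(n+1)C^n\prod\|v_j\|_{H^1}$. Hence $\Phi(v)=1+\sum_nD_n(v,\dots,v)$ is holomorphic near $0$, and
$$\langle\phi_k,D(v)\phi_j\rangle=\mathrm i\mu_{jk}\int_0^{T_0}v(t)e^{\mathrm i\pi^2(k^2-j^2)t}\,dt .$$

*Item 3.* For an integer $m\ge3$, let $v_{m,\theta}(t)=\cos(m\pi^2t+\theta)-\cos\theta\cos(2\pi^2t)$. It belongs to $\mathcal V$. Since $2$ is not a difference of two squares, $D(v_{m,\theta})$ only couples pairs with $|k^2-j^2|=m$.

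For $m=3$ the only such pair is $\{1,2\}$, and $\mu_{12}\ne0$. So $Z_0=[D(v_{3,0}),D(v_{3,\pi/2})]$ is a nonzero multiple of $\mathrm i(\phi_1\phi_1^*-\phi_2\phi_2^*)$.

For $k\ge3$, choose $j\in\{1,2\}$ with $\mu_{jk}\ne0$, and let $m=k^2-j^2$. No other pair meeting $\{1,2\}$ has this gap, because $1$ and $4$ are the only squares that differ by $3$. So the brackets $[Z_0,D(v_{m,\theta})]$ span the off-diagonal skew-Hermitian matrices on the pair $\{j,k\}$. For $k\le N$, these pairs and $\{1,2\}$ form a connected graph. The corresponding matrices generate $\mathfrak{su}(N)$.

*Item 4.* Split $\{k>N\}$ into sets $I_1,I_2$ with $|\mu_{jk}|\ge ck^{-3}/2$ for $k\in I_j$. Given $x=\sum_{k>N}x_k\phi_k\in X$, put
$$v_j(t)=\frac2{T_0}\operatorname{Re}\sum_{k\in I_j}\frac{x_k}{\mathrm i\mu_{jk}}\big(e^{-\mathrm i\pi^2(k^2-j^2)t}-1\big),\qquad j=1,2,$$
and $v_j=0$ for $j\ge3$. By Parseval's identity, $v_j\in\mathcal V$ and $\|v_j\|_{H^1}\le C\|x\|_X$. Moreover $(1-\Pi_N)\sum_jD(v_j)\phi_j=x$.

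The last assertion follows from Proposition 2. ∎

## V. CONCLUSIONS

### A. Some comments on the result

For the systems treated here, the slow convergence noted in [1] is a feature of the bracket method. Each further digit of accuracy costs, on average, a bounded amount of time. The proof does not give usable values of the constants.

Proposition 1 also applies to dispersion in the drift, once ensemble controllability is known. An example is the detuned qubit with one real control, in the frequency range of [9, Theorem 10]. Assumption 1.3 holds there because the eigenvalues of the drift have nonzero derivative.

Our infinite dimensional hypotheses are stronger than those of [1]. They exclude the amplitude $\alpha=0$, continuous spectrum and unbounded couplings. They also exclude the planar rotor, whose coupling only connects neighboring levels.

### B. Perspectives

The division argument of Lemma 7 uses one complex variable, and we do not know the optimal time for several parameters. Periodicity of the free evolution gives approximation in operator norm on $X$. It would be useful to know whether the logarithmic rate survives without it.

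## REFERENCES

[1] T. Chambrion, "A sufficient condition for partial ensemble controllability of bilinear Schrödinger equations with bounded coupling terms," arXiv:1303.0298, 2013.

[2] K. Beauchard and C. Laurent, "Local controllability of 1D linear and nonlinear Schrödinger equations with bilinear control," *J. Math. Pures Appl.*, vol. 94, 2010; arXiv:1001.3288.

[3] U. Boscain, M. Caponigro, T. Chambrion, and M. Sigalotti, "A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule," *Comm. Math. Phys.*, vol. 311, 2012.

[4] J.-S. Li and N. Khaneja, "Control of inhomogeneous quantum ensembles," *Phys. Rev. A*, vol. 73, 030302, 2006.

[5] K. Beauchard, J.-M. Coron, and P. Rouchon, "Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations," *Comm. Math. Phys.*, vol. 296, 2010.

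[6] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," arXiv:1603.07133, 2016.

[7] J.-S. Li and W. Zhang, "Ensemble control on Lie groups," arXiv:2008.03243, 2020.

[8] Z. Leghtas, A. Sarlette, and P. Rouchon, "Adiabatic passage and ensemble control of quantum systems," *J. Phys. B*, vol. 44, 154017, 2011.

[9] R. Robin, N. Augier, U. Boscain, and M. Sigalotti, "Ensemble qubit controllability with a single control via adiabatic and rotating wave approximations," *J. Differential Equations*, vol. 318, 2022; arXiv:2003.05831.

[10] R. Liang, U. Boscain, and M. Sigalotti, "Ensemble control of n-level quantum systems with a scalar control," arXiv:2501.12357, 2025.

[11] R. Liang and G. Cheng, "An approach to control design for two-level quantum ensemble systems," arXiv:2506.19740, 2025.

[12] K. R. Brown, A. W. Harrow, and I. L. Chuang, "Arbitrarily accurate composite pulse sequences," *Phys. Rev. A*, vol. 70, 2004.

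[13] G. H. Low, T. J. Yoder, and I. L. Chuang, "Methodology of resonant equiangular composite quantum gates," *Phys. Rev. X*, vol. 6, 2016.

[14] J. Pauly, P. Le Roux, D. Nishimura, and A. Macovski, "Parameter relations for the Shinnar–Le Roux selective excitation pulse design algorithm," *IEEE Trans. Med. Imaging*, vol. 10, 1991.

[15] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, vol. 6, 2006.

[16] L. Viola and E. Knill, "Robust dynamical decoupling of quantum systems with bounded controls," *Phys. Rev. Lett.*, vol. 90, 2003.

[17] A. Bouland and T. Giurgică-Tiron, "Efficient universal quantum compilation: an inverse-free Solovay–Kitaev algorithm," arXiv:2112.02040, 2021.

[18] Yu. P. Razmyslov, "On a problem of Kaplansky," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 37, 1973.

[19] B. Pryor and N. Khaneja, "Fourier decompositions and pulse sequence design algorithms for nuclear magnetic resonance in inhomogeneous fields," *J. Chem. Phys.*, vol. 125, 2006.

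[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
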